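# Top of the Deck: Collapse-Free Leitner Systems and a Phase Transition in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Leitner system, flashcards climb a sequence of decks as they are recalled and fall back as they are forgotten. Reddy, Labutov, Banerjee and Joachims modeled it as a network of first-in-first-out queues reviewed at static rates. They proposed a heuristic program for choosing the rates, and found that learning collapses when new items arrive too quickly. We ask which limits on learning remain when the order of cards inside a deck may be changed.

First, putting each card on top of its deck removes the collapse. Suppose the program certifies a rate $\lambda$ with all recall probabilities at least $1/2$. With the same deck rates and true delays, the stacked system then masters items at rate at least $\min\{\lambda_{ext},\lambda/15\}$, for every arrival rate $\lambda_{ext}$ and every number of decks.

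Second, the program bounds the best rate attainable with static deck rates from both sides, over all orders and admission rules. After a small fixed relative change in the review budget, the factors lost are independent of the number of decks.

Third, there is a phase transition that no order removes. Take $n$ decks, budget $U$, and forgetting rate $\theta/k$ in deck $k$, and let $U/\theta=\log(n/\log n)+1+s$ with $s$ fixed. As $n\to\infty$, the best static rate is $\Theta(\theta/n)$ if $s>0$ and $\theta\,n^{-e^{-s}+o(1)}$ if $s\le 0$.

## 1 Introduction

A learner with limited time must divide it between meeting new material and keeping old material alive. Flashcard systems make this division on the learner's behalf. In the Leitner system, a card moves up one deck when it is recalled and down one deck when it is forgotten, and each deck has its own review frequency.

Reddy et al. [1] turned this procedure into a queueing network in which the chance of recall decays with the time a card has waited. To choose the review frequencies they introduced the *mean-recall approximation*, which treats each deck as an $M/M/1$ queue and yields a small deterministic program. Their main prediction, supported by simulations and by an experiment, is that the learning rate collapses once new cards arrive faster than a threshold. They left rigorous guarantees for the approximation open.

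Their model contains a choice that is easy to overlook: a reviewed card goes to the *bottom* of its new deck. A long deck therefore delays every card that enters it, and delayed cards are forgotten and come back. This suggests our question. **Which limits on a static Leitner schedule come from the order of the cards, and which survive under every order?**

We show that the collapse is of the first kind. A limit of the second kind appears in a different variable, the number of decks.

### 1.1 Related Work

The closest work is [1], from which we take the memory model, the static schedules and the planning program. We know of no earlier theorem that bounds the rate of a network with true delays, from both sides, in terms of that program.

Novikoff, Kleinberg and Strogatz [2], Lewis and Li [3] and Nishimura [4] study where to reinsert a card in a single deck. Their models have no random forgetting and no demotion. Tabibian et al. [5] optimize review intensities by stochastic control, and Hunziker et al. [6] analyze a greedy teacher for a finite set of items. Neither treats the throughput of an open network of decks.

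Serving the newest job first is an old remedy for a single server whose jobs lose value while waiting; see Doshi and Heffes [7] and Dalal and Jordan [8]. Majumdar et al. [9] observe in simulations that it helps a server recover from a storm of retries. We borrow this remedy. The difficulty here is that we have an arbitrarily long line of queues, with failed jobs travelling backward. Stability of last-in-first-out networks is not automatic, even without forgetting [10].

Two of our techniques have ancestors. Weighting items exponentially in their rank is in the spirit of Gärtner's transform for exclusion processes [11]. Lemma 9 adapts the weighted-means method from Pólya's proof of Carleman's inequality [12].

### 1.2 Our Contributions

Our theorems concern static deck rates, under which a review opportunity at an empty deck is lost.

1. *A Leitner system without collapse.* Take any feasible point of the planning program, with rate $\lambda$ and recall probabilities at least $p_*$. With those deck rates, stacked decks learn at rate at least $\min\{\lambda_{ext},\lambda/(8\log(4/p_*))\}$ for every arrival rate $\lambda_{ext}$ (Theorem 2). No admission control is needed.

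2. *Guarantees for the mean-recall approximation.* Let $\lambda_{\rm plan}$ be the value of the program, $\lambda_{\rm stack}$ the best rate with stacked decks, and $\lambda_{\rm any}$ the best rate over all orders and admission rules. For every budget $U$, every number of decks and every $0<\varepsilon<1$, Corollary 6 gives
$$\frac{\lambda_{\rm plan}((1-\varepsilon)U)}{6\log(1/\varepsilon)}\le\lambda_{\rm stack}(U)\le\lambda_{\rm any}(U)\le\frac{\lambda_{\rm plan}((1+\varepsilon)U)}{\varepsilon}.$$

3. *A phase transition in depth.* For the forgetting rates $\theta/k$ of [1] and $n\to\infty$ decks, all three rates change behavior at $U/\theta=\log(n/\log n)+1$ (Theorem 8). We find their exact exponent below this point, and the exact limiting profile of $\lambda_{\rm plan}$ at a fixed distance above it. For fixed $U/\theta\ge2$, every static schedule is exponentially slower in $n$ than a simple dynamic one.

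## 2 A Stochastic Model for Stacked Decks

### 2.1 The Leitner Stack Network

There are $n$ decks, initially empty. Deck $k$ has a forgetting rate $\theta_k>0$ and an independent Poisson clock of rate $\mu_k$. In [1], $\theta_k=\theta/k$. We allow arbitrary $\theta_k$ until Section 4.

New items enter deck 1. The *age* of an item is the time since it last entered a deck. An item of age $D$ that is reviewed in deck $k$ is recalled with probability $e^{-\theta_kD}$, using fresh randomness. A recalled item enters deck $k+1$, or is *mastered* and leaves if $k=n$. A forgotten item enters deck $\max\{k-1,1\}$ with age zero.

Let $A(t)$ and $M(t)$ count the items introduced and mastered by time $t$. The backlog is $N(t)=A(t)-M(t)$.

In the *Leitner Stack Network*, items arrive as a Poisson process of rate $\lambda_{ext}$, and each tick of clock $k$ reviews the youngest item of deck $k$, if there is one. Replacing "youngest" by "oldest" gives the network of [1]. The budget constraint is
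$$\lambda_{ext}+\sum_k\mu_k\le U. \tag{1}$$
Let $\lambda_{\rm stack}(U)$ be the supremum of $\liminf_t \mathbb E M(t)/t$ over stack networks satisfying (1).

A *static-clock policy* keeps the Poisson clocks but may make every other decision using the past. It may introduce items at any times, subject to $\limsup_t\mathbb EA(t)/t\le\lambda_{ext}$. At a tick of clock $k$ it may review any one item that entered deck $k$ strictly earlier, or none. Let $\lambda_{\rm any}(U)$ be the supremum of $\limsup_t\mathbb EM(t)/t$ over such policies satisfying (1). This class includes both the stack network and the network of [1].

### 2.2 The Mean-Recall Program

The program of [1] assigns to deck $k$ a review flow $\lambda_k\in[0,\mu_k]$ and the recall probability
$$P_k=\frac{\mu_k-\lambda_k}{\mu_k-\lambda_k+\theta_k}.$$
Let $\lambda>0$ be the rate of new items. Write $f_k=P_k\lambda_k$ and $g_k=(1-P_k)\lambda_k$ for the recalled and forgotten flows, and put $f_0=\lambda+g_1$ and $g_{n+1}=0$. Flow balance says that $f_k+g_k=f_{k-1}+g_{k+1}$ for $1\le k\le n$. Equivalently,
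$$f_k=\lambda+g_{k+1}\qquad(0\le k\le n). \tag{2}$$
We call a solution a *plan* of rate $\lambda$ and cost $\lambda+\sum_k\mu_k$. Note that $\mu_k\ge f_k\ge\lambda$. Let $\lambda_{\rm plan}(U)$ be the supremum of the rates of plans of cost at most $U$.

The program is simplest in terms of the *odds of forgetting*
$$r_k=\frac{g_k}{f_k}=\frac{\theta_k}{\mu_k-\lambda_k}.$$
For $r\in(0,\infty)^n$ define
$$\varphi_n=1,\qquad \varphi_{k-1}=1+r_k\varphi_k,\qquad R(r)=\varphi_0+\sum_{k=1}^n(2\varphi_k-1).$$

**Lemma 1.** *For each $\lambda>0$ and $r\in(0,\infty)^n$ there is exactly one plan with rate $\lambda$ and odds $r$. Its cost is $\sum_k\theta_k/r_k+\lambda R(r)$. Hence*
$$\lambda_{\rm plan}(U)=\sup_r\frac{U-\sum_k\theta_k/r_k}{R(r)}. \tag{3}$$

*Proof.* Given $g_k=r_kf_k$, equation (2) is equivalent to $f_k=\lambda\varphi_k$ for all $k$. Then $\lambda_k=\lambda(\varphi_k+\varphi_{k-1}-1)$ and $\mu_k=\lambda_k+\theta_k/r_k$. Summing over $k$ gives the cost. ∎

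By (3), $\lambda_{\rm plan}$ is a supremum of affine functions of $U$. The convexity observed numerically in [1] at low budgets therefore holds at all budgets.

The function $R$ is a polynomial of degree $n$ with nonnegative coefficients, and
$$R(r)\ge n+1,\qquad R(r)\ge\varphi_0\ge r_1\cdots r_k\quad(1\le k\le n). \tag{4}$$
Also, $R(r)-1$ is the expected number of reviews needed by a single item whose odds of being forgotten in deck $k$ are $r_k$. Indeed, its expected numbers of visits to the decks solve the balance equations with $\lambda=1$.

## 3 Guarantees with True Delays

### 3.1 Stacked Decks Do Not Collapse

In the following theorem, each deck must either have a reasonable recall probability or be planned with a safety margin.

**Theorem 2.** *Let $0<q<1$. Take a plan with rate $\lambda$ and deck rates $\mu_k$, computed for forgetting rates $\theta'_k$. Suppose each deck satisfies one of the following:*

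- *(i) $\theta'_k=\theta_k$ and $\mu_k/(\mu_k+\theta_k)\ge4q$;*
- *(ii) $\theta'_k=\theta_k/(1-q)$.*

*Put*
$$\Lambda=\frac{(1-q)\lambda}{6\log(1/q)}.$$
*Then for every $\lambda_{ext}>0$, the stack network with rates $\mu_k$ and $\theta_k$ satisfies*
$$\liminf_{t\to\infty}M(t)/t\ge\min\{\lambda_{ext},\Lambda\}\quad\text{almost surely.}$$
*If $\lambda_{ext}<\Lambda$, then also $\sup_t\mathbb Ee^{cN(t)}<\infty$ for some $c>0$.*

Suppose a plan for the true forgetting rates has $P_k\ge p_*$ for all $k$. Since $\mu_k/(\mu_k+\theta_k)\ge P_k$, condition (i) holds with $q=p_*/4$. This gives $\Lambda\ge\lambda/(8\log(4/p_*))$. For $p_*=1/2$ we get $\Lambda=7\lambda/(48\log8)>\lambda/15$.

The proof has three steps. We turn the flows of the plan into a potential for one item, combine these potentials with weights exponential in rank, and read off the learning rate.

#### A potential for one item

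Let $f_k,g_k,r_k$ belong to the plan, and put $K=\lambda/6$. Define
$$\delta_k=\frac{\lambda}{2f_k},\qquad a_0=1,\qquad a_{k+1}=(1-\delta_k)a_k\qquad(0\le k\le n),$$
$$\rho_k=1-\frac{2K}{\mu_k},\qquad d_k=\frac{a_{k-1}}{\rho_k},\qquad b_k=d_k-a_k\qquad(1\le k\le n).$$
We have $0<\delta_k\le1/2$ and $2/3\le\rho_k<1$, so $0<a_{k+1}<a_k<a_{k-1}<d_k$. An item of age zero in deck $k$ will have potential $a_k$, and a very old one will have potential close to $d_k$.

**Lemma 3.** *For every $k$,*
$$\mu_k(d_k-a_{k-1})=2Kd_k,\qquad \mu_k(a_k-a_{k+1})-\theta'_kb_k\ge Kd_k.$$

*Proof.* The identity is the definition of $d_k$. For the inequality, we omit the subscript $k$ where no confusion arises. Since $a_k/d=\rho(1-\delta_{k-1})$,
$$\frac{\mu(a_k-a_{k+1})-\theta'b}{d}=\rho\big[\mu\delta_k(1-\delta_{k-1})-\theta'\delta_{k-1}\big]-\frac{2K\theta'}{\mu}. \tag{5}$$
Let $x=\mu-f-g$. Then $\theta'=xg/f$, and $f_{k-1}=\lambda+g$ by (2). The bracket therefore equals
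$$\frac{\lambda\,[\mu(\lambda/2+g)-xg]}{2f(\lambda+g)}\ \ge\ \frac{\lambda}{2}\cdot\frac{f+g}{f}\cdot\frac{\lambda/2+g}{\lambda+g}\ \ge\ \frac{\lambda(1+2r)}4 .$$
The last step uses $g=rf\ge r\lambda$, which gives $(\lambda/2+g)/(\lambda+g)\ge(1/2+r)/(1+r)$. Since $\rho\ge2/3$ and $\theta'/\mu\le r$, expression (5) is at least $K(1+2r)-2Kr=K$. ∎

#### A potential for the network

Items below the top of a deck grow older without being reviewed, and something must pay for this. In case (ii) the safety margin pays. In case (i) we use the fact that when the top item fails, the item beneath it may still be remembered. We credit each item for this in advance.

Put $\beta_k=q/(1-2q)$ in case (i) and $\beta_k=0$ in case (ii). Case (i) forces $q<1/4$, so $0\le\beta_k<1/2$ always.

For an item in deck $k$, let $p$ be its current recall probability. Let $p'$ be that of the item directly beneath it, with $p'=0$ if there is none. The item's potential is
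$$W=d_k-b_k\big(p+\beta_k(1-p)p'\big)\in[a_k,d_k].$$
Three properties follow from this formula.

- An item of age zero has $W=a_k$.
- Adding or removing a top item changes no other item's potential.
- $W$ is nondecreasing from the top of a deck to its bottom, because it is nonincreasing in both $p$ and $p'$.

With $N$ items present and $C=1/(1-q)$, define
$$V=C+\min_\sigma\sum_{\text{items }i}q^{-\sigma(i)}W_i,$$
where $\sigma$ ranges over bijections from the items to $\{1,\dots,N\}$. The potentials lie in a fixed compact subset of $(0,\infty)$, so uniformly over states
$$\log V=N\log(1/q)+O(1). \tag{6}$$

Let $\mathcal DV$ denote the drift of $V$ without arrivals. It is the right derivative of $V$ as all ages increase, plus the sum over $k$ of $\mu_k$ times the expected change at a tick of clock $k$.

**Lemma 4.** *An arrival multiplies $V$ by at most $1/q$. In every state, $\mathcal DV\le-\kappa(V-C)$, where $\kappa=(1-q)K$.*

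*Proof.* At an arrival, give the new item rank 1 and raise all other ranks by one. The new value of $V$ is at most $C+(V-C+a_1)/q$. This is at most $V/q$ because $a_1\le1=C(1-q)$.

For the drift, fix a minimizing $\sigma$ and call $q^{-\sigma(i)}$ the weight of item $i$. By the rearrangement inequality, we may assume that weights decrease from the top of each deck to its bottom. Since $V$ is a minimum, any assignment of weights after a change gives an upper bound on the new $V$.

Consider a nonempty deck $k$, and again omit its subscript. Number its items from the top, with weights $v_i$, recall probabilities $p_i$ and potentials $W_i$. Set $p_i=0$ beyond the bottom. Since $v_{i+1}\le qv_i$,
$$\sum_{i\ge2}v_i\le\frac{q}{1-q}\,v_1. \tag{7}$$

*Aging.* Keep all weights fixed. Differentiation gives
$$\dot W_i=b\theta\,[\,p_i+\beta(1-2p_i)p_{i+1}].$$
For $i\ge2$ this is at most $b\theta(1+\beta)p_2$. For $i=1$ it equals $b\theta[p_1-\beta p_2+2\beta(1-p_1)p_2]$.

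In case (i) we have $q(1+\beta)/(1-q)=\beta$. By (7), the term $-\beta p_2$ then covers all items below the top. In case (ii), $p_2\le p_1$ and (7) bound the weighted sum by $v_1b\theta p_1/(1-q)$. So in both cases
$$\sum_iv_i\dot W_i\le v_1b\,[\theta'p_1+2\beta\theta(1-p_1)p_2]. \tag{8}$$

*Recall.* If the top item is recalled, let it keep its weight. Then $V$ changes by at most $v_1(a_{k+1}-W_1)$. This also holds for $k=n$, since deleting the item and closing the gap in the ranks only lowers the sum.

*Failure.* If the top item is forgotten, its new potential is at most $a_{k-1}$. For $k=1$ this uses $a_1\le a_0$. We may let it keep its weight or exchange weights with item 2. Hence $V$ changes by at most $v_1(a_{k-1}-W_1)-\Gamma$, where
$$\Gamma=(v_1-v_2)(a_{k-1}-W_2)^+,$$
and $\Gamma=0$ if there is no item 2.

*Total.* Note that $W_1=p_1a_k+(1-p_1)d-\beta b(1-p_1)p_2$. Add to (8) the two changes above, at rates $\mu p_1$ and $\mu(1-p_1)$. The contribution of the deck to $\mathcal DV$ is at most
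$$-p_1v_1\big[\mu(a_k-a_{k+1})-\theta'b\big]-(1-p_1)\big\{\mu v_1(d-a_{k-1})+\mu\Gamma-v_1\beta(2\theta+\mu)bp_2\big\}.$$
By Lemma 3, the square bracket is at least $Kd$.

We claim that the expression in braces is at least $Kdv_1$. If $\beta p_2=0$, this follows from Lemma 3. Otherwise we are in case (i) and item 2 exists. Then $v_1-v_2\ge v_1/2$ and $W_2\le d-bp_2$, so
$$\Gamma\ge\tfrac12v_1\big(bp_2-(d-a_{k-1})\big).$$
The inequality in (i) is equivalent to $\beta(2\theta+\mu)\le\mu/2$. The expression in braces is thus at least $\tfrac12\mu v_1(d-a_{k-1})=Kdv_1$, as claimed.

The deck therefore contributes at most $-Kdv_1$. By (7) and $W_i\le d$, this is at most $-\kappa\sum_iv_iW_i$. Summing over decks completes the proof. ∎

#### From the potential to the learning rate

*Proof of Theorem 2.* Note that $\Lambda=\kappa/\log(1/q)$. Between events, $V$ is Lipschitz in time. Concavity of the logarithm and Lemma 4 give $\mathcal D\log V\le-\kappa(1-C/V)$.

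Let $Z(t)$ be the compensated sum of the jumps of $\log V$ at clock ticks. By (6) these jumps are bounded, and they occur at bounded rate. The strong law for martingales gives $\sup_{t'\le t}|Z(t')|=o(t)$ almost surely. For all $\tau\le t$,
$$\log\frac{V(t)}{V(\tau)}\le\big(A(t)-A(\tau)\big)\log\frac1q-\kappa\int_\tau^t\Big(1-\frac C{V(t')}\Big)dt'+Z(t)-Z(\tau).$$
Substituting (6) and $N=A-M$ cancels the arrivals. Uniformly in $\tau\le t$, we obtain
$$M(t)-M(\tau)\ge\Lambda\int_\tau^t\Big(1-\frac C{V(t')}\Big)dt'-o(t). \tag{9}$$

Given $0<\eta<1$, use (6) to choose $N_0$ such that $C/V\le\eta$ whenever $N>N_0$. Take $\tau=\sup\{t'\le t:N(t')\le N_0\}$. Then $M(\tau)\ge A(\tau)-N_0-1\ge\lambda_{ext}\tau-o(t)$, and (9) yields
$$M(t)\ge\lambda_{ext}\tau+(1-\eta)\Lambda(t-\tau)-o(t).$$
Dividing by $t$, and letting first $t\to\infty$ and then $\eta\to0$, proves the first claim.

If $\lambda_{ext}<\Lambda$, choose $\alpha\in(0,1)$ so small that $c_0=\alpha\kappa-\lambda_{ext}(q^{-\alpha}-1)>0$. By Lemma 4, concavity and $V\ge C$, the full drift of $V^\alpha$ is at most $-c_0V^\alpha+\alpha\kappa C^\alpha$. All moments of $V$ are finite on bounded time intervals, because $N\le A$. Dynkin's formula gives $\sup_t\mathbb EV(t)^\alpha<\infty$, and (6) gives the second claim. ∎

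### 3.2 A Bound for Every Order

Whatever the order, an item must wait at least until the next tick of its deck. This gives an upper bound that needs no stability assumption.

**Theorem 5.** *Consider a static-clock policy satisfying (1), with all $\mu_k>0$. Put $r_k=\theta_k/\mu_k$. Then*
$$\limsup_{t\to\infty}\frac{\mathbb EM(t)}t\le\min\Big\{\frac U{R(r)},\ \min_k\mu_k\Big\}.$$

If some $\mu_k=0$, no item is ever mastered.

*Proof.* Every mastered item uses a tick of every clock, which gives the second bound.

For the first, let $I_k,F_k,G_k$ be the expected numbers of entries, recalls and failures at deck $k$ by time $t$. Then $F_k+G_k\le I_k$.

When an item enters deck $k$, the time $D$ until the next tick is exponential with rate $\mu_k$ and independent of the past. The item's age at review is at least $D$. So the conditional probability that this visit ends in a recall is at most $\mathbb Ee^{-\theta_kD}=1/(1+r_k)=:\bar P_k$. Hence $F_k\le\bar P_kI_k$.

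Consider a single item that starts in deck 1 and has recall probabilities $\bar P_k$. Let $\pi_k$ be its expected number of reviews before first reaching deck $k$, where deck $n+1$ means mastery. Put $\pi_0=\pi_1=0$. Then $\pi$ is nondecreasing, $\pi_{n+1}=R(r)-1$, and first-step analysis gives
$$\bar P_k\pi_{k+1}+(1-\bar P_k)\pi_{k-1}=\pi_k+1 .$$
Now sum $\pi$ over the destinations of all moves in the network:
$$\sum_kI_k\pi_k+\pi_{n+1}\mathbb EM(t)=\sum_k(F_k\pi_{k+1}+G_k\pi_{k-1})\le\sum_kI_k(\pi_k+1).$$
The inequality uses $G_k\le I_k-F_k$ and then $F_k\le\bar P_kI_k$. It follows that
$$R(r)\,\mathbb EM(t)\le\sum_kI_k+\mathbb EM(t)=\mathbb EA(t)+\sum_k(F_k+G_k)\le\mathbb EA(t)+t\sum_k\mu_k .$$
Divide by $t$ and use (1). ∎

### 3.3 Accuracy of the Mean-Recall Approximation

**Corollary 6.** *For all $n$, all forgetting rates, all $U>0$ and all $0<\varepsilon<1$,*
$$\frac{\lambda_{\rm plan}((1-\varepsilon)U)}{6\log(1/\varepsilon)}\le\lambda_{\rm stack}(U)\le\lambda_{\rm any}(U)\le\frac{\lambda_{\rm plan}((1+\varepsilon)U)}{\varepsilon}.$$
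*At equal budgets,*
$$\frac{\lambda_{\rm plan}(U)}{6e\log(n+2)}\le\lambda_{\rm stack}(U)\le\lambda_{\rm any}(U)\le e(n+1)\lambda_{\rm plan}(U).$$

*Proof.* Take a plan of rate $\lambda$ and cost at most $(1-\varepsilon)U$, and divide all its rates by $1-\varepsilon$. The result is a plan of cost at most $U$ for the forgetting rates $\theta_k/(1-\varepsilon)$. Theorem 2 with $q=\varepsilon$ gives $\Lambda=\lambda/(6\log(1/\varepsilon))$. Since $\Lambda\le\lambda/(1-\varepsilon)$, the choice $\lambda_{ext}=\Lambda$ satisfies (1). Fatou's lemma gives the lower bound.

For the upper bound, the vector $r$ of Theorem 5 has $\sum_k\theta_k/r_k\le U$. By (3), $\lambda_{\rm plan}((1+\varepsilon)U)\ge\varepsilon U/R(r)$.

Finally, for $0<c\le1$ we have $R(r/c)\le c^{-n}R(r)$, so (3) gives $\lambda_{\rm plan}(cU)\ge c^{n+1}\lambda_{\rm plan}(U)$. Take $\varepsilon=1/(n+2)$ in the lower bound and $\varepsilon=1/(n+1)$ in the upper bound. ∎

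When the items are easy, no factor is lost in the limit.

**Proposition 7.** *Fix $n$ and $U$. As $\max_k\theta_k\to0$, each of $\lambda_{\rm plan}$, $\lambda_{\rm stack}$ and $\lambda_{\rm any}$ tends to $U/(n+1)$.*

*Proof.* All three are at most $U/(n+1)$, by (3), (4) and Theorem 5. For $\lambda_{\rm plan}$, fix $r$ in (3), let the forgetting rates tend to zero, and then let $r\to0$.

For $\lambda_{\rm stack}$, take $\mu_k=U/(n+1)$ and any $\lambda_{ext}<U/(n+1)$. Consider a time window of length $T$. Call an item *recent* once it has entered a deck during the window. Recent items lie above all others in their deck. Whatever the starting state, the probability that some review of a recent item fails is at most $UT^2\max_k\theta_k$. Suppose none does.

Within the window, let $X_0$ count arrivals and let $X_k$ count recalls at deck $k$. If $X_{k-1}>X_k$, then deck $k$ holds a recent item, so a tick of clock $k$ increases $X_k$.

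Let $Y_k$ be the corresponding counts in an initially empty tandem of exponential servers, driven by the same arrivals and clocks. There a tick increases $Y_k$ exactly when $Y_{k-1}>Y_k$. Induction over events gives $X_k\ge Y_k$.

Hence the expected number mastered in the window is at least $\mathbb EY_n(T)-o(1)$ as the forgetting rates vanish, uniformly in the starting state. The tandem is stable, so $\mathbb EY_n(T)/T\to\lambda_{ext}$ as $T\to\infty$. Finally let $\lambda_{ext}\uparrow U/(n+1)$. ∎

## 4 A Phase Transition in the Number of Decks

We now take $\theta_k=\theta/k$ and write $u=U/\theta$. Mastering an item requires at least $n$ reviews, so the rate must fall as $n$ grows. The next theorem identifies the point at which it begins to fall much faster.

**Theorem 8.** *Let $n\to\infty$, and let $\lambda^*$ be any one of $\lambda_{\rm plan}(U)$, $\lambda_{\rm stack}(U)$ and $\lambda_{\rm any}(U)$.*

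*(a) If $2\le u\le n^{o(1)}$, then*
$$\log(\theta/\lambda^*)=(1+o(1))\max\{\log n,\ ne^{1-u}\}.$$

*(b) Let $u=\log(n/\log n)+1+s$ with $s$ fixed. If $s\le0$, then $\lambda^*=\theta\,n^{-e^{-s}+o(1)}$. If $s>0$, then $\lambda^*=\Theta(\theta/n)$, with constants depending on $s$, and*
$$\frac{n\,\lambda_{\rm plan}(U)}{\theta}\longrightarrow\big(\sqrt{8+s}-\sqrt8\big)^2 .$$

The mechanism is as follows. An item drifts upward in deck $k$ only if $\mu_k>\theta/k$, and the harmonic series diverges. A limited budget must therefore leave some decks with a downward drift. The best choice is the first $m\approx ne^{1-u}$ decks, and crossing them takes about $e^m$ reviews. This cost dominates once $e^m$ exceeds $n$.

In the proofs we rescale time so that $\theta=1$, and write $H_j=\sum_{k\le j}1/k$.

### 4.1 The Cheapest Barrier

**Lemma 9.** *Let $1\le m\le\ell\le n$ be integers. If $\sum_{k\le\ell}1/(kr_k)\le1+H_\ell-H_m$, then $R(r)\ge m^m/m!$.*

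*Proof.* Put $w_k=1/\max\{k,m\}$ for $k\le\ell$, and $w_{\ell+1}=0$. The inequality $y\ge1+\log y$ gives
$$\frac1{kr_k}\ge w_k\Big(1-\log r_k+\log\frac{\max\{k,m\}}k\Big).$$
Sum over $k\le\ell$, and use $\sum_k w_k=1+H_\ell-H_m$ with the hypothesis. Summation by parts and (4) then give
$$\frac1m\log\frac{m^m}{m!}\le\sum_{k\le\ell}w_k\log r_k=\sum_{k\le\ell}(w_k-w_{k+1})\log(r_1\cdots r_k)\le\frac1m\log R(r).\qquad∎$$

The following odds nearly attain this bound.

**Lemma 10.** *Let $1\le m<n$ and $0<\eta\le y_{m+1}\le\dots\le y_n$. Put $r_k=m/k$ for $k\le m$ and $r_k=1/(1+y_k)$ for $k>m$. Then*
$$\sum_k\frac1{kr_k}\le1+\log\frac nm+\sum_{k>m}\frac{y_k}k,$$
$$R(r)\le\sum_{k>m}\Big(1+\frac2{y_k}\Big)+(2m+1)\Big(m+1+\frac1\eta\Big)e^m .$$

*Proof.* The first bound follows from $H_n-H_m\le\log(n/m)$.

For $k>m$, the inequality $\varphi_k\le1+1/y_k$ implies $\varphi_{k-1}\le1+1/y_k$. Since $\varphi_n=1$ and $y$ is nondecreasing, both inequalities hold for all $k>m$ by downward induction. In particular $\varphi_m\le1+1/\eta$.

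Every product of consecutive terms among $r_1,\dots,r_m$ is at most $m^m/m!\le e^m$. Unrolling the recursion gives $\varphi_k\le(m+\varphi_m)e^m$ for $0\le k\le m$. Substitute these bounds in the definition of $R$. ∎

### 4.2 Proof of the Transition

Suppose a plan or a static-clock policy attains a rate $\lambda>0$ with budget $u$. By Lemma 1 or Theorem 5, there is a vector $r$ with
$$\frac1{kr_k}\le\mu_k,\qquad\sum_k\mu_k\le u,\qquad\lambda\le\frac u{R(r)},\qquad\lambda\le\min_k\mu_k. \tag{10}$$

*Part (a), upper bound on the rates.* Put $L=\max\{\log n,ne^{1-u}\}$. By (4), $\log R\ge\log n$. If $ne^{1-u}\ge\log n$, take $m=\lfloor ne^{1-u}\rfloor-1$. Then
$$1+H_n-H_m\ge1+\log\frac{n+1}{m+1}\ge u.$$
Lemma 9 with $\ell=n$ and Stirling's formula give $\log R\ge(1-o(1))L$. This bound therefore holds in both cases. Since $\log u=o(L)$, (10) gives $\log(1/\lambda^*)\ge(1-o(1))L$.

*Part (a), lower bound on the rates.* Fix $0<\gamma<1/4$. Apply Lemma 10 with $m=\lceil e^{3\gamma}L\rceil$ and $y_k=\eta=\gamma/u$. Because $u\ge2$, we have $m<n$ for large $n$. Also $1+\log(n/m)\le u-3\gamma$, so
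$$\sum_k\frac1{kr_k}\le u-2\gamma,\qquad\log R\le(e^{3\gamma}+o(1))L .$$
By (3), $\lambda_{\rm plan}(u-\gamma)\ge\gamma/R$. Corollary 6 with $\varepsilon=\gamma/u$ then gives
$$\lambda_{\rm stack}(u)\ge\frac{\gamma}{6R\log(u/\gamma)}.$$
Letting $\gamma\to0$ proves (a).

In part (b) we have $ne^{1-u}=e^{-s}\log n$, so the case $s\le0$ follows from (a). From now on let $s>0$, and put
$$h(\nu)=\nu+4\sqrt{2\nu}.$$
This function is increasing, and $h(\nu)=s$ exactly when $\nu=(\sqrt{8+s}-\sqrt8)^2$.

*Part (b), lower bounds.* Fix $\nu>0$ with $h(\nu)<s$. Apply Lemma 10 with
$$m=\lfloor\log n-\sqrt{\log n}\rfloor,\qquad\eta=(\log n)^{-2},\qquad y_k=\max\{\eta,\sqrt{2\nu k/n}\}.$$
The term containing $e^m$ is $o(n)$. Using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, we get
$$\sum_k\frac1{kr_k}\le u-s+2\sqrt{2\nu}+o(1),\qquad\frac\nu nR\le\nu+2\sqrt{2\nu}+o(1).$$
The plan with these odds and rate $\nu/n$ thus costs at most $u-s+h(\nu)+o(1)$. Hence $\liminf n\lambda_{\rm plan}\ge\nu$.

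For the stack network, fix $0<q\le1/8$ with $h(\nu)+q/(1-q)<s$. Keep the same odds and rate, but plan with $\theta'_k=\theta_k/(1-q)$ for $k\le m$ and $\theta'_k=\theta_k$ for $k>m$. Since $\sum_{k\le m}1/(kr_k)=1$, the cost rises by $q/(1-q)$ and stays below $u$ for large $n$.

Decks $k\le m$ satisfy (ii). Decks $k>m$ have $\mu_k\ge\theta_k/r_k\ge\theta_k$, so they satisfy (i). Theorem 2 with $\lambda_{ext}=\nu/n$ gives
$$\lambda_{\rm stack}\ge\frac{(1-q)\nu}{6n\log(1/q)}.$$

*Part (b), upper bound for all policies.* Suppose rates $\lambda\ge\nu/n$ are attained along a subsequence, for some fixed $\nu>0$. By (10), $R\le un/\nu$. For $m=\lceil\log n+\sqrt{\log n}\rceil$ and large $n$, this is less than $m^m/m!$.

Fix $0<\alpha<1$ and put $\ell=\lceil\alpha n\rceil$. Lemma 9 forces
$$\sum_{k\le\ell}\frac1{kr_k}>1+H_\ell-H_m=u-s+\log\alpha+o(1). \tag{11}$$
With $\alpha=1/2$, (10) and (11) leave a total rate of at most $s+\log2+o(1)$ for the last $\lfloor n/2\rfloor$ decks. Since $\lambda\le\min_k\mu_k$, we conclude that $\lambda_{\rm any}=O(1/n)$.

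*Part (b), exact upper bound for plans.* Suppose the rates $\lambda\ge\nu/n$ above are attained by plans. Lemma 1 and (11) give
$$\sum_{k>\ell}\Big[\frac1{kr_k}+\frac\nu n(2\varphi_{k-1}-1)\Big]\le s-\log\alpha+o(1). \tag{12}$$
Split $\{\ell+1,\dots,n\}$ into intervals of lengths between $\sqrt n$ and $2\sqrt n$. Let $B$ be one of them, with last index $j$. Let $1+z$ be the mean of $\varphi_{k-1}$ over $k\in B$, so that $z>0$. Write
$$\frac1{r_k}=\frac{\varphi_k}{\varphi_{k-1}}\cdot\frac{\varphi_{k-1}}{\varphi_{k-1}-1}.$$
The product of the first factors over $B$ telescopes, and it is at least $1/R$ because $1\le\varphi_k\le R$. The function $\log(\varphi/(\varphi-1))$ is convex for $\varphi>1$. The inequality of arithmetic and geometric means and Jensen's inequality therefore give
$$\frac1{|B|}\sum_{k\in B}\frac1{r_k}\ge R^{-1/\sqrt n}\Big(1+\frac1z\Big).$$
Since $R\le un/\nu$, we have $R^{-1/\sqrt n}\to1$. So, uniformly in $B$, the interval contributes to (12) at least
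$$(1-o(1))|B|\Big[\frac{1+1/z}j+\frac\nu n(1+2z)\Big]\ge(1-o(1))|B|\Big[\frac1j+\frac\nu n+2\sqrt{\frac{2\nu}{jn}}\Big].$$
These terms form a Riemann sum for $\int_\alpha^1\big(1/t+\nu+2\sqrt{2\nu/t}\big)\,dt$. In the limit, (12) becomes
$$\nu(1-\alpha)+4\sqrt{2\nu}\,(1-\sqrt\alpha)\le s.$$
Letting $\alpha\to0$ gives $h(\nu)\le s$, which matches the lower bound. ∎

### 4.3 The Price of a Static Schedule

The restriction to static schedules was made in [1] for tractability. Theorem 8 measures what it costs.

Consider the dynamic scheduler that gives all review instants, a Poisson process of rate $U$, to one item until it is mastered. It then uses the next instant to introduce another. The odds of forgetting are $r_k=1/(uk)$, and the learning rate is $U/R(r)$. For $u\ge2$ all $\varphi_k$ are at most 2, so $R(r)\le3n$ and the rate is at least $U/(3n)$.

For fixed $u\ge2$, Theorem 8 shows that the best static-clock rate is
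$$\theta\exp\big(-(1+o(1))\,ne^{1-u}\big).$$
The gap is exponential in the number of decks, and no order or admission rule closes it.

## 5 Conclusion and Open Questions

Within the model of [1], the collapse at high arrival rates depends on the order of the cards. With deck rates held fixed, it disappears when cards are returned to the top. The mean-recall program then gives rigorous lower bounds for a real network, as well as upper bounds for every static-clock policy. The limit that survives every order is on depth: for large $u=U/\theta$, it sets in at about $u\,e^{u-1}$ decks.

Several questions remain. We have not optimized the constant $1/15$, and we do not know whether the logarithmic factor in Theorem 2 is needed. It is possible that every plan stabilizes the stack network at its full rate. Above the threshold, we have the limiting profile for the program but only the order of magnitude for the true networks.

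Finally, the memory model of [1] never penalizes a short delay, whereas human learners benefit from spacing. Our results concern the model, and whether stacked decks prevent collapse in people is a question for experiment.
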